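\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{A short convergence proof for a hybrid method\\ for systems of operator inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of D\'iaz Mill\'an's convergence theorem for a hybrid of forward-backward splitting and cyclic projections, which solves systems of monotone inclusions without Lipschitz continuity. Applying monotonicity at the trial point of the linesearch removes the point-to-set operator from the test. It follows that, on a compact set containing no solution of a given component, the steps for that component make uniform progress. The iterates are then trapped near any of their cluster points, which proves at once that they converge and that the limit is a solution. The proof needs no case analysis on the stepsizes and no limits of auxiliary sequences. It also applies when the components are visited in any order, each infinitely often.

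\bigskip
\noindent{\bf Keywords:} Armijo-type search, Cyclic projections, Forward-backward splitting, Maximal monotone operators, Systems of inclusions

\noindent{\bf Mathematics Subject Classification (2020):} 47H05, 47J25, 65K15.
\end{abstract}

\section{Introduction}
The purpose of this note is to simplify the convergence proof of an algorithm of D\'iaz Mill\'an \cite{hybrid} for the problem
\begin{equation}\label{problem}
\text{find } x^*\in\RR^n \text{ with } 0\in A_i(x^*)+B_i(x^*) \text{ for every } i\in\II:=\{1,\dots,m\}.
\end{equation}
All the operators are maximal monotone, and each $A_i$ is single-valued on its domain. We write $S_*^i$ for the set of zeros of $A_i+B_i$, and $S_*:=\bigcap_{i\in\II}S_*^i$. When the $B_i$ are normal cones, \eqref{problem} is a system of variational inequalities.

The algorithm treats the components in turn. For each one it computes a forward-backward point, searches the segment leading to that point for a separating halfspace, and projects. The search is due to Bello Cruz and D\'iaz Mill\'an \cite{variant}, and is of the kind used for variational inequalities by Iusem and Svaiter \cite{IS}. The main result of \cite{hybrid}, Theorem 4.8 there, says that the iterates converge to a solution.

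The original analysis first shows that the search terminates, by passing to a limit of selections of $B_i$. It then proves that the intermediate sequences have the same cluster points, and extracts a common subsequence along which the iterates, trial points, selections and parameters converge. Finally it separates two cases, according to whether the stepsizes tend to zero, and one of these requires the termination argument again. The analysis in the later paper \cite{two} has the same plan.

Our proof avoids these steps by two observations. First, the monotonicity of $B_i$ can be applied between the trial point and the forward-backward point, before any limit is taken. The selection of $B_i$ then drops out of the test, and one estimate gives both termination and a lower bound on the progress of a step. Second, a step for component $i$ does not increase the distance to any feasible solution of \emph{that component}. Hence the iterates cannot escape from a cluster point, even before it is known to solve the whole system.

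Several ingredients come from earlier work. Lemma \ref{fejer} is the usual Fej\'er inequality of projection methods \cite{BB}, and is also used in \cite{hybrid}. Johnstone and Eckstein \cite[proof of Theorem 1]{JE} use uniform continuity to bound stepsizes from below when a residual is not small, for a different search whose test involves no point-to-set operator. The second observation adapts a classical argument for products of paracontractions; see Elsner, Koltracht and Neumann \cite{EKN}. Their maps are continuous, whereas the steps here need not be. None of these convergence results is invoked below.

\section{Preliminaries}
We denote by $B[x,r]$ the closed ball with center $x$ and radius $r$, and by $P_C$ the projection onto a nonempty closed convex set $C\subseteq\RR^n$. Expanding the square and using $\la z-P_C(z),q-P_C(z)\ra\le0$ gives
\begin{equation}\label{proj}
\|P_C(z)-q\|^2\le\|z-q\|^2-\dist(z,C)^2\qquad(z\in\RR^n,\ q\in C).
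\end{equation}

We use the following textbook facts about a maximal monotone operator $T$ on $\RR^n$; see \cite[Chapter 12]{RW}. Its graph is closed. The set $D:=\overline{\dom T}$ is convex, $\inte D\subseteq\dom T$, and $T$ is locally bounded on $\inte D$. For $\beta>0$, the resolvent $(I+\beta T)^{-1}:\RR^n\to\dom T$ is everywhere defined, single-valued and nonexpansive. These facts give the two continuity properties on which \cite{hybrid} also relies.

\begin{proposition}\label{cont}
Let $T$ be maximal monotone on $\RR^n$.
\begin{enumerate}
\item[(i)] If $T$ is single-valued on its domain, then $\dom T$ is convex and $T$ is continuous on it.
\item[(ii)] The map $(x,\beta)\mapsto(I+\beta T)^{-1}(x)$ is continuous on $\RR^n\times(0,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) At a point $x\in\dom T$ on the boundary of $D$, adding a nonzero outer normal of $D$ to $T(x)$ would give, by maximality, a second value of $T$. So $\dom T=\inte D$, which is convex. A locally bounded map with closed graph is continuous.

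(ii) Write $x=y+\beta v$ with $v\in T(y)$. Since $y=(I+\beta'T)^{-1}(y+\beta'v)$ for every $\beta'>0$, nonexpansiveness gives $\|(I+\beta'T)^{-1}(x')-y\|\le\|x'-x\|+|\beta'-\beta|\,\|v\|$.
\end{proof}

\section{The Algorithm}
The hypotheses of \cite{hybrid} are:
\begin{enumerate}
\item[\bf(A1)] $\dom B_i\subseteq\dom A_i$ for each $i\in\II$.
\item[\bf(A2)] $S_*\neq\emptyset$.
\item[\bf(A3)] If $V\subseteq\bigcap_{i\in\II}\dom B_i$ is bounded, some ball $B[0,R]$ meets $B_i(x)$ for all $x\in V$ and $i\in\II$.
\end{enumerate}
Fix a closed convex set $X\subseteq\bigcap_{i\in\II}\dom B_i$, possibly unbounded, with $S_*\cap X\ne\emptyset$. Fix also $\theta,\delta\in(0,1)$, a radius $R>0$, and a sequence $(\beta_k)_{k\in\NN}$ in $[\check\beta,\hat\beta]\subset(0,\infty)$.

For $z\in X$ and $\beta\in[\check\beta,\hat\beta]$, define the forward-backward residual
\[
d=d_i(z,\beta):=z-(I+\beta B_i)^{-1}\big(z-\beta A_i(z)\big).
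\]
Equivalently, $d$ is the unique vector such that
\begin{equation}\label{res}
\frac{d}{\beta}-A_i(z)\in B_i(z-d).
\end{equation}
Thus $d=0$ exactly when $z\in S_*^i$. By Proposition \ref{cont}, $d_i$ is continuous, so $S_*^i\cap X$ is closed. By (A1) and Proposition \ref{cont}(i), the segment from $z$ to $z-d$ lies in $\dom A_i$.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
{\bf An $i$-step from $z\in X$ with parameter $\beta\in[\check\beta,\hat\beta]$.}
\begin{enumerate}
\item Compute $d=d_i(z,\beta)$. If $d=0$, set $H:=\RR^n$ and skip the inner loop.
\item {\bf Inner loop.} For $j=0,1,\dots$, set $y:=z-\theta^jd$ and pick any $u\in B_i(y)\cap B[0,R]$, until
\begin{equation}\label{test}
\la A_i(y)+u,d\ra\ge\frac{\delta}{\beta}\|d\|^2.
\end{equation}
With the accepted pair $(y,u)$, set $H:=\{x\in\RR^n:\la A_i(y)+u,x-y\ra\le0\}$.
\item Move to $z^+:=P_X(P_H(z))$.
\end{enumerate}
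{\bf Algorithm A.} Start from $x^0\in X$. Obtain $x^{k+1}$ from $x^k$ by performing an $i$-step with parameter $\beta_k$ for $i=1,\dots,m$ in succession. Stop if all $m$ residuals are zero.
\end{minipage}}
\end{center}

This is Algorithm A of \cite{hybrid}, where $z$, $z-d$, the accepted $y$ and $z^+$ are called $z_i^k$, $J_i^k$, $\bar x_i^k$ and $z_{i+1}^k$. The formula for $\bar x_i^k$ is misprinted there, with $x^k$ in place of $z_i^k$; the test and the proofs in that paper use the point given above. As in \cite{hybrid}, to speak of the generated sequence presupposes that the vectors $u$ requested by the inner loop exist. Supplying them is the only role of (A3); see Remark \ref{selection}.

\section{Convergence Analysis}
We prove two facts about a single step and then deduce the theorem.

\begin{lemma}\label{fejer}
For every $i$-step and every $q\in S_*^i\cap X$,
\[
\|z^+-q\|^2\le\|z-q\|^2-\dist(z,H)^2.
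\]
\end{lemma}

\begin{proof}
We have $q\in H$, because the monotonicity of $A_i+B_i$ gives $\la A_i(y)+u,y-q\ra\ge0$ whenever $u\in B_i(y)$. Now apply \eqref{proj} to $X$ and then to $H$.
\end{proof}

The next result bounds the progress term from below. With $K=\{z\}$, it also shows that the inner loop always terminates.

\begin{proposition}\label{progress}
Let $K\subseteq X\setminus S_*^i$ be compact. There exist an integer $N\ge1$ and $\varepsilon>0$ such that, in every $i$-step from a point $z\in K$, the inner loop ends with $j\le N$, and $\dist(z,H)\ge\varepsilon$.
\end{proposition}

\begin{proof}
On $K\times[\check\beta,\hat\beta]$ the residual $d=d_i(z,\beta)$ is continuous and never zero, so $\|d\|\ge c$ for some $c>0$. The map $(z,\beta,t)\mapsto A_i(z-td)$ is continuous on the compact set $K\times[\check\beta,\hat\beta]\times[0,1]$. Hence it is bounded in norm by some $M$, and by uniform continuity there is $N\ge1$ such that
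\[
\|A_i(z-\theta^Nd)-A_i(z)\|\le\frac{1-\delta}{\hat\beta}\,c\le\frac{1-\delta}{\beta}\,\|d\|
\qquad\text{for all } (z,\beta)\in K\times[\check\beta,\hat\beta].
\]

Suppose that the loop reaches $j=N$. Then $y-(z-d)=(1-\theta^N)d$ is a positive multiple of $d$. The monotonicity of $B_i$, applied to $u\in B_i(y)$ and \eqref{res}, therefore gives $\la u,d\ra\ge\la d/\beta-A_i(z),d\ra$. Consequently
\[
\la A_i(y)+u,d\ra\ge\frac{\|d\|^2}{\beta}-\|A_i(y)-A_i(z)\|\,\|d\|\ge\frac{\delta}{\beta}\|d\|^2,
\]
which is \eqref{test}. So the loop ends with $j\le N$. For the accepted pair, $z-y=\theta^jd$, and \eqref{test} yields $A_i(y)+u\ne0$ and
\[
\dist(z,H)=\frac{\theta^j\la A_i(y)+u,d\ra}{\|A_i(y)+u\|}\ge\frac{\theta^N\delta c^2}{\hat\beta\,(M+R)}=:\varepsilon.\qedhere
\]
\end{proof}

If Algorithm A stops at $x^k$, then all the residuals vanish at $x^k$, so $x^k\in S_*\cap X$. It remains to consider infinite sequences.

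\begin{theorem}[{\cite[Theorem 4.8]{hybrid}}]\label{main}
Every infinite sequence $(x^k)_{k\in\NN}$ generated by Algorithm A converges to a point of $S_*\cap X$.
\end{theorem}

\begin{proof}
Number all the steps consecutively: step $\ell$ uses the component $i_\ell$ and the set $H_\ell$, and moves $z^\ell$ to $z^{\ell+1}$. Thus $x^k=z^{km}$. Lemma \ref{fejer}, with a fixed $q\in S_*\cap X$, shows that $(z^\ell)$ is bounded and that $\dist(z^\ell,H_\ell)\to0$.

Let $p\in X$ be a cluster point of $(z^\ell)$. The sets $S_*^i\cap X$ are closed, so for some $r>0$ the compact set $K:=X\cap B[p,r]$ misses every $S_*^i$ that does not contain $p$. For each such $i$, only finitely many $i$-steps start in $K$, by Proposition \ref{progress} and because $\dist(z^\ell,H_\ell)\to0$. Hence there is $L$ such that, for all $\ell\ge L$,
\begin{equation}\label{trap}
z^\ell\in K\ \Longrightarrow\ p\in S_*^{i_\ell}\ \Longrightarrow\ \|z^{\ell+1}-p\|\le\|z^\ell-p\|,
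\end{equation}
where the second implication is Lemma \ref{fejer}. In particular, $z^\ell\in K$ implies $z^{\ell+1}\in K$.

Since $p$ is a cluster point, some $z^\ell$ with $\ell\ge L$ lies in $K$. From then on both conclusions in \eqref{trap} hold at every step. The first gives $p\in S_*$, because every component is used again. The second gives $z^\ell\to p$, because $p$ is a cluster point.
\end{proof}

\begin{remark}
The proof uses the order of the steps only through the fact that each component occurs infinitely often. The theorem therefore holds for every such order, with no bound on the time between visits, and with $\beta\in[\check\beta,\hat\beta]$ chosen anew at each step. This includes the periodic orders of \cite[Theorem 4.11]{two}.
\end{remark}

\begin{remark}\label{selection}
Whether the vectors $u$ exist is a question about running the algorithm, separate from its convergence. Hypothesis (A3) concerns the intersection of the domains, which the trial points may leave. Suppose that each $B_i$ has the property in (A3) on bounded subsets of its own domain, as normal cones and everywhere defined operators do. Then $\dom B_i$ is closed, because the graph is closed, and hence it is convex. By Lemma \ref{fejer}, all steps start in the compact set $X\cap B[q,\|x^0-q\|]$, where $q\in S_*\cap X$. The segments from these points $z$ to $z-d_i(z,\beta)$ form a bounded subset of $\dom B_i$ that does not depend on $R$. So all the selections exist once $R$ is large enough. Theorem \ref{main} does not assume this stronger property.
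\end{remark}

\section{Conclusions}
The convergence of the hybrid method of \cite{hybrid} follows from two properties of one step. The step never moves away from a solution in $X$ of its own component, and it makes uniform progress on compact sets containing no such solution. The second property comes from one application of monotonicity along the search segment. Together they give the original theorem under its original hypotheses, and show that the cyclic order is not needed.

\begin{thebibliography}{9}

\bibitem{BB} H.H. Bauschke and J.M. Borwein, On projection algorithms for solving convex feasibility problems, \emph{SIAM Review} 38 (1996), 367--426.

\bibitem{variant} J.Y. Bello Cruz and R. D\'iaz Mill\'an, A variant of forward-backward splitting method for the sum of two monotone operators with a new search strategy, \emph{Optimization} 64 (2015), 1471--1486.

\bibitem{hybrid} R. D\'iaz Mill\'an, A hybrid method for solving systems of operator inclusion problems, arXiv:1604.01866 (2016).

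\bibitem{two} R. D\'iaz Mill\'an, Two algorithms for solving systems of inclusion problems, arXiv:1609.08973 (2016).

\bibitem{EKN} L. Elsner, I. Koltracht and M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, \emph{Numerische Mathematik} 62 (1992), 305--319.

\bibitem{IS} A.N. Iusem and B.F. Svaiter, A variant of Korpelevich's method for variational inequalities with a new search strategy, \emph{Optimization} 42 (1997), 309--321.

\bibitem{JE} P.R. Johnstone and J. Eckstein, Projective splitting with forward steps only requires continuity, arXiv:1809.07180 (2018).

\bibitem{RW} R.T. Rockafellar and R.J.-B. Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

\end{thebibliography}
\end{document}
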